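# Nearest neighbor search in sorted random projections without random access: a threshold at $1+\sqrt2$ for separated datasets

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** F.2.2 [**Nonnumerical algorithms and problems**].

**General Terms:** Theory.

**Keywords:** Nearest neighbor, sorted access, random projection, lower bound.

In this note we show that the random accesses in the nearest neighbor algorithm of Andoni, Fagin, Kumar, Pătraşcu and Sivakumar [2] cannot be avoided by reading its lists in some other way. We give high-dimensional datasets on which that algorithm stops after three entries per list. On the same datasets, every algorithm limited to sorted access needs $n^{1-o(1)}$ accesses to achieve any fixed approximation ratio below $1+\sqrt2$.

The MEDRANK algorithm of Fagin, Kumar and Sivakumar [1] sorts the data along random directions and reads the lists outward from the query. It returns the first point seen in more than half of them. The corrigendum [2] shows that this point need not be a $1+\epsilon$ nearest neighbor, and restores the guarantee by aggregating scores. It ends by remarking that instance optimality survives at the price of random accesses. We ask whether another repair, free to use the scores, could read the lists as MEDRANK does.

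**The model.** Let $D$ be a set of $n$ points in $\mathbb R^d$, with names $1,\dots,n$, and translate so that the query is $q=0$. As in [2], the vectors $r_1,\dots,r_k$ are independent standard Gaussians. List $i$ holds the name and the *score* $x\cdot r_i$ of each $x\in D$, sorted by score.

Each list has two cursors that move outward from $0$. A *sorted access* advances one cursor and returns the entry found. A *random access* returns the score of a named point in a given list. A *sorted-access algorithm* knows $q$ and the $r_i$, and has unlimited computation and randomness, but learns about $D$ only through sorted accesses. It outputs a name.

The *rank* of a point in a list is its position in order of absolute score, with ties broken by name. *Round* $t$ reads the entry of rank $t$ in every list, so $t$ rounds cost at most $(t+1)k$ sorted accesses.

Let $p$ be the nearest neighbor (of smallest name, if there are several). Call $D$ *$c$-separated* if every other point has norm greater than $c\|p\|$, so that $p$ is the only $c$-approximate nearest neighbor. For $0<\beta<1$, let $depth_\beta$ be the first round by which $p$ has been read in more than $\beta k$ lists. MEDRANK stops by round $depth_{1/2}$. Put
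$$c_\beta=\cot(\pi\beta/4),\qquad\text{so that}\qquad c_{1/2}=1+\sqrt2 .$$

**Results.** Fix $\beta$ and $c>1$. For a suitable constant $C$, suppose that $C\ln n\le k\le(\ln n)^{O(1)}$ and $d\ge Ck^2$.

- If $c<c_\beta$, finding $p$ in a $c$-separated dataset can take $n^{1-o(1)}$ sorted accesses, even when $depth_\beta\le2$ with high probability (Theorem 1.1).
- If $c>c_\beta$, then with high probability $depth_\beta$ rounds suffice for every $c$-separated dataset, and the scores are not needed (Theorem 2.2).
- For arbitrary datasets, the best ratio achievable with high probability in the rounds that MEDRANK reads lies between $1+\sqrt2$ and $7.74$. In $depth_{1/2}$ rounds it lies between $1+\sqrt2$ and $3.14$ (Theorems 1.1 and 2.3). We do not determine these two constants.

**Earlier work.** The counterexample in [2] concerns one rule, which ignores scores, and ratios close to $1$. Fagin, Lotem and Naor [3] compare algorithms with and without random access for optimizing a given aggregation function over arbitrary lists. Our lists must be projections of one point set that is fixed before the directions are drawn, and our algorithms need not compute any aggregate. We know of no earlier separation in this setting.

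Our construction uses the Venetian blinds behind the theorems of Davies [4] and Falconer [5] on covering by lines and on sets with prescribed projections. We add a deconvolution step that makes the expected lengths of the projections exact. The idea of confusing two distributions by hiding all but their common part is standard in the statistics of missing data [7].

## 1. A LOWER BOUND

The idea is as follows. Take $p$ and a farther point $z$, and give them the names $1$ and $2$ in random order. Add distant points that fill the top of some lists and stay out of the others. We choose the lists to be buried so that, in the remaining ones, the pair of scores of $p$ and $z$ has a symmetric distribution. Nothing that the algorithm can reach then tells it which name belongs to $p$.

Two things make this difficult. A distant point affects a whole hyperplane of directions, whereas the directions we must bury form roughly a convex double cone, which contains no hyperplane. Also, the symmetry must hold with error well below $1/k$.

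**Theorem 1.1.** *Fix $0<\beta<1$ and $1<c<c_\beta$. There are $\gamma,C>0$ such that the following holds for all large $n$, all $k\le\exp((\ln n)^\gamma)$ and all $d\ge Ck^2$. There is a distribution over $c$-separated $n$-point sets $D\subset\mathbb R^d$, each lying in a 4-dimensional subspace, such that:*

1. *For every $D$ in its support, the nearest neighbor has rank at most $2$ in a random list with probability at least $\beta+\gamma$. Hence $depth_\beta\le2$ with probability $1-e^{-\Omega(k)}$.*
2. *Every sorted-access algorithm that makes at most $ne^{-\sqrt{\ln n}}$ accesses returns a $c$-approximate nearest neighbor with probability at most $0.51$.*
3. *If $\beta=1/2$, then for every $D$ in the support, with probability $1-e^{-\Omega(k)}$, the output of the algorithm of [2] is determined by three rounds and at most $3k^2$ random accesses.*

Fix $s$ with $c<s<c_\beta$. We first work in $\mathbb R^4$, with
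$$p=(1,0,0,0),\qquad z=(0,s,0,0).$$
Implicit constants may depend on $\beta$, $c$ and $s$. For $Y\subset\mathbb R^4$, write $Y\cdot r=\{y\cdot r:y\in Y\}$. The next lemma, proved at the end of the section, tells us where to put the distant points.

**Lemma 1.2.** *There is $\gamma_0>0$ such that, for every large integer $\Lambda$, there is a union $W$ of $S\le\exp((\ln\Lambda)^{O(1)})$ closed segments in $\{y\in\mathbb R^4:1/2\le\|y\|\le2\}$ with the following properties. Let $r$ be a standard Gaussian vector, and call $r$* open *if $0\notin W\cdot r$. Then $\Pr[r\text{ open}]\ge\beta+3\gamma_0$, and for every Borel set $T\subset\mathbb R^2$,*
$$\bigl|\Pr[r\text{ open},\,(p\cdot r,z\cdot r)\in T]-\Pr[r\text{ open},\,(z\cdot r,p\cdot r)\in T]\bigr|\le 4/\Lambda. \tag{1}$$

Take $\Lambda=\lceil\exp(2(\ln n)^\gamma)\rceil$, $\Gamma=S\Lambda^6$ and $g=\Lambda^3(p+z)$. By subdividing each segment, choose a set $\mathcal N\subset W$ of $O(S\Gamma\Lambda^3)$ points such that every point of $W$ is within $1/(\Gamma\Lambda^3)$ of $\mathcal N$. Let $M=\lfloor(n-2)/(2|\mathcal N|+2)\rfloor$. Since $|\mathcal N|\le\exp((\ln\Lambda)^{O(1)})$, a small enough $\gamma\le\gamma_0$ gives $M\ge ne^{-\sqrt{\ln n}}$.

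The set $D_0$ consists of the following $n$ points, all chosen distinct:

- the nearest neighbor $p$;
- the decoy $z$;
- for each $y\in\mathcal N$ and each sign, $M$ *blockers* $\pm t\Gamma y$ with $t\in[1,2]$;
- for each sign, at least $M$ *stoppers* $\pm tg$ with $t\in[1,2]$, which make up the rest.

All points other than $p$ have norm at least $s$. We consider two namings. They differ only in which of $p,z$ is called $1$ and which is called $2$.

Call $r$ *typical* if the following three conditions hold:

- $\|r\|\le\Lambda$;
- each of $|p\cdot r|$, $|z\cdot r|$ and $|(p+z)\cdot r|$ is at least $1/\Lambda$;
- $|y\cdot r|\ge1/(S\Lambda)$ for every endpoint $y$ of a segment of $W$.

By Markov's inequality and the bound $\Pr[|y\cdot r|\le t]\le0.8\,t/\|y\|$, the vector $r$ is typical with probability at least $1-8/\Lambda$. We ignore the null event that two scores coincide or that some score is $0$.

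**Claim 1.3.** *Let $r$ be typical. If $r$ is not open, then each cursor meets at least $M$ entries before it meets $p$ or $z$. If $r$ is open, then $p$ and $z$ occupy the first two ranks. They are followed by all the stoppers, whose absolute scores are at least $\Lambda^2$.*

The *view* of a list consists of the first $M$ entries met by each of its two cursors.

**Claim 1.4.** *The distributions of the view under the two namings have total variation distance at most $20/\Lambda$.*

*Proof of Claim 1.3.* If $r$ is not open, some $y\in\mathcal N$ has $|\Gamma y\cdot r|\le\|r\|/\Lambda^3\le\Lambda^{-2}$. Its blockers, $M$ on each side, have absolute scores at most $2\Lambda^{-2}<1/\Lambda$.

If $r$ is open, then on each segment of $W$ the function $|y\cdot r|$ is minimized at an endpoint. So every blocker has absolute score at least $\Gamma/(S\Lambda)=\Lambda^5$. The absolute scores of the stoppers lie between $\Lambda^2$ and $2(1+s)\Lambda^4$. Those of $p$ and $z$ are at most $s\Lambda$. □

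*Proof of Claim 1.4.* Fix a measurable set of views, and split its probability according to the type of $r$.

For $r$ typical and not open, the view contains neither $p$ nor $z$, so it is the same under both namings.

For $r$ typical and open, the view contains only $p$, $z$ and stoppers. The score of a stopper is a fixed multiple of $p\cdot r+z\cdot r$. Hence the view is a function of the pair (score of name $1$, score of name $2$), and this function is the same under both namings. By (1), these contributions differ by at most $4/\Lambda+8/\Lambda$.

Atypical $r$ contribute at most $8/\Lambda$. □

*Proof of Theorem 1.1.* The algorithm knows the $r_i$, so we hide $D_0$ in a random subspace. Let $A$ be a $d\times4$ matrix with independent $N(0,1/d)$ entries. Let $D=AD_0$, with one of the two namings chosen uniformly. The score of $Ay$ in list $i$ is $y\cdot\tilde r_i$, where $\tilde r_i=A^{\mathsf T}r_i$.

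We use a standard consequence of Pinsker's inequality: the total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is $O(\|\Sigma-I\|_F)$.

Given $r_1,\dots,r_k$, consider the $k\times4$ matrix with rows $\tilde r_i$. Its four columns are independent $N(0,\Sigma)$ vectors, where $\Sigma_{ij}=r_i\cdot r_j/d$. Also $\mathbf E\|\Sigma-I\|_F^2=k(k+1)/d$. So, at a cost of $O(k/\sqrt d)$ in total variation, we may take the $\tilde r_i$ to be independent standard Gaussians that are independent of all the $r_i$.

An algorithm making at most $M$ accesses sees only the $r_i$ and parts of the $k$ views. By Claim 1.4, it outputs the name of $Ap$ with probability at most
$$\tfrac12+O(k/\Lambda)+O(k/\sqrt d).\tag{2}$$

Now condition on $\|A^{\mathsf T}A-I\|_F\le\xi$, for a small constant $\xi$. This is the distribution in the theorem. Since $\mathbf E\|A^{\mathsf T}A-I\|_F^2=20/d$, the conditioning adds at most $20/(\xi^2d)$ to (2). For small $\xi$, the map $A$ is injective and $D$ is $c$-separated with nearest neighbor $Ap$. Taking $C$ and $n$ large proves part 2.

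For each such $A$, the vectors $\tilde r_i$ are independent, and each is within $O(\xi)$ of a standard Gaussian in total variation. So each is open and typical with probability at least $\beta+\gamma_0$. Claim 1.3 and Hoeffding's inequality give part 1.

Finally, let $\beta=1/2$. With probability $1-e^{-\Omega(k)}$, more than half of the $\tilde r_i$ are open and typical. Then $Ap$ is read within two rounds, and its median absolute score is at most $s\Lambda$. Every point unread after three rounds has median absolute score at least $\Lambda^2$, as the third entries of those lists certify. It therefore suffices to look up the scores of the at most $3k$ points read, as the threshold algorithm of [3] does. This proves part 3. □

It remains to prove Lemma 1.2. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^3\subset\mathbb R^4$, let $\operatorname{dist}$ be geodesic distance, and let $\operatorname{len}$ be Lebesgue measure on $\mathbb R$. We begin with a Venetian blind (cf. [4, 5]) whose projections are long only near the directions $\pm e_1$.

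**Lemma 1.5.** *For $0<\zeta\le1/2$, there is a union $Y$ of at most $\exp(\zeta^{-O(1)})$ segments, within distance $\zeta^{-O(1)}$ of the origin, such that $f(x)=\operatorname{len}(Y\cdot x)$ satisfies*
$$\int f\,d\sigma=1,\qquad\int f(x)\operatorname{dist}(x,\{\pm e_1\})\,d\sigma(x)\le\zeta .$$

*Proof.* Let $\rho$ be a small constant multiple of $\zeta$, and let $J=5\lceil\rho^{-5}\rceil$. Subdivide a polygonal path through the six signed basis vectors of $\mathbb R^3$. This gives points $w_0,\dots,w_J$ in the unit ball that include all six and satisfy $\|w_{j+1}-w_j\|\le10/J$. Put
$$v_j=(1,\,w_j/\rho),\qquad\lambda_j=\Bigl(\frac{1+5/J}{J}\Bigr)^{j}.$$
Let $Y_J$ be the segment from $0$ to $\lambda_Jv_J$, and for $j<J$ let
$$Y_j=\bigcup_{i=0}^{J-1}\Bigl(\frac iJ\lambda_jv_j+Y_{j+1}\Bigr).$$
Then $Y_0$ is a union of $J^J$ segments within distance $O(1/\rho)$ of the origin. For a unit vector $x=(x_1,x')$, put $f_0(x)=\operatorname{len}(Y_0\cdot x)$.

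Suppose first that $\|x'\|\le\rho/4$. Then $|v_j\cdot x|\ge1/2$ for all $j$, and consecutive values differ by at most $2.5/J$. Hence $|v_j\cdot x|\le(1+5/J)|v_{j+1}\cdot x|$, that is,
$$\lambda_j|v_j\cdot x|/J\le\lambda_{j+1}|v_{j+1}\cdot x| .$$
The left side is the spacing between the $J$ translates of $Y_{j+1}\cdot x$ that form $Y_j\cdot x$. By downward induction, $Y_j\cdot x$ is an interval of length at least $\lambda_j|v_j\cdot x|$. So $f_0(x)\ge1/2$. Such $x$ have measure $\Omega(\rho^3)$, and therefore $\mu:=\int f_0\,d\sigma=\Omega(\rho^3)$.

Suppose next that $\|x'\|\ge2\rho$. Some coordinate of $x'$ exceeds $\rho$ in absolute value, so $v_j\cdot x$ takes both signs as $j$ varies. Thus $|v_j\cdot x|\le10/(\rho J)$ for some $j$. For this $j$, the diameter of $Y_j\cdot x$ is at most
$$\sum_{i\ge j}\lambda_i|v_i\cdot x|=O\bigl(\lambda_j/(\rho J)\bigr).$$
The set $Y_0$ consists of $J^j$ translates of $Y_j$, and $J^j\lambda_j\le e^5$. Hence $f_0(x)=O(1/(\rho J))=O(\rho^4)$.

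Every $x$ with $\|x'\|<2\rho$ is within $O(\rho)$ of $\pm e_1$. So
$$\int f_0(x)\operatorname{dist}(x,\{\pm e_1\})\,d\sigma(x)=O(\rho\mu)+O(\rho^4)=O(\rho\mu).$$
The set $Y=Y_0/\mu$ has the required properties. □

The size of $Y$ is exponential in a power of $1/\zeta$, so we cannot afford $\zeta<1/k$. Instead we use a coarse blind, and cancel its error exactly by averaging over rotations.

**Lemma 1.6.** *Let $B\ge2$. Let $L$ be an even polynomial on $\mathbb R^4$ of degree at most $B$, with $1/B\le L\le B$ on $\mathbb S^3$. There is a random set $Z$, always a union of at most $\exp(B^{O(1)})$ segments within distance $B^{O(1)}$ of the origin, such that $\mathbf E\operatorname{len}(Z\cdot x)=L(x)$ for every $x\in\mathbb S^3$.*

*Proof.* Take $Y$ and $f$ from Lemma 1.5 with $\zeta=1/(4B^3)$. Let $\mathcal P$ be the space of even polynomials of degree at most $B$, restricted to $\mathbb S^3$, with the supremum norm. For a uniformly random orthogonal matrix $U$, define
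$$(\mathcal Tw)(x)=\mathbf E\bigl[w(Ue_1)\,f(U^{-1}x)\bigr].$$

Given $Ue_1=u$, the vector $U^{-1}x$ is uniform on the slice $\{y\in\mathbb S^3:y_1=u\cdot x\}$. So $(\mathcal Tw)(x)=\int w(u)K(u\cdot x)\,d\sigma(u)$, where $K(t)$ is the average of $f$ over the slice $y_1=t$. The Funk–Hecke theorem [8] says that an operator of this form, with $K$ bounded and measurable, acts as a scalar on the spherical harmonics of each degree. Hence $\mathcal T$ maps $\mathcal P$ to itself.

On a great circle, any $w\in\mathcal P$ is a trigonometric polynomial of degree at most $B$. By Bernstein's inequality, its derivative there is at most $B\|w\|_\infty$ in absolute value. As $w$ is even,
$$|w(Ue_1)-w(x)|\le B\|w\|_\infty\operatorname{dist}(U^{-1}x,\{\pm e_1\}).$$
Since $U^{-1}x$ has distribution $\sigma$, Lemma 1.5 gives $\|\mathcal Tw-w\|_\infty\le B\zeta\|w\|_\infty$.

Thus $\mathcal T$ is invertible on $\mathcal P$. The function $w=\mathcal T^{-1}L$ satisfies $\|w\|_\infty\le2B$ and $\|w-L\|_\infty\le2B^2\zeta=1/(2B)$. In particular, $w$ is positive. Let $Z$ be the set $UY$ scaled by $w(Ue_1)$. Then $\mathbf E\operatorname{len}(Z\cdot x)=(\mathcal Tw)(x)=L(x)$. □

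*Proof of Lemma 1.2.* We use Archimedes' property of $\mathbb S^3$: the orthogonal projection of $\sigma$ onto any 2-dimensional subspace is uniform on the unit disc.

*The target.* Let $x=r/\|r\|$ and $(a,b)=(p\cdot x,z\cdot x)$. Put
$$Q=a^2+b^2/s^2,\qquad Q'=a^2/s^2+b^2 .$$
The pair $(a,b)$ is uniform on the ellipse $E=\{Q\le1\}$. Exchanging $a$ and $b$ takes $E$ to $E'=\{Q'\le1\}$. The part of $E$ with $|b|\le|a|$ lies in $E'$ and is half of $E\cap E'$. Therefore
$$\kappa:=\frac{\operatorname{area}(E\cap E')}{\operatorname{area}(E)}=\frac4\pi\arctan\frac1s>\beta .$$

Fix $\eta,\gamma_0>0$ with $(1-2\eta)\kappa\ge\beta+4\gamma_0$. Let $m$ be the least integer with $(1-\eta)^{-m}\ge\ln\Lambda$, and define
$$L=\frac1{\ln\Lambda}+\Bigl(\frac{Q}{1-\eta}\Bigr)^m+\Bigl(\frac{Q'}{1-\eta}\Bigr)^m,\qquad H=e^{-L}.$$
The function $H(a,b)$ is symmetric in $a$ and $b$, and is at most $1/\Lambda$ outside $E'$. As $\Lambda\to\infty$, it tends to $1$ uniformly on $\{Q,Q'\le1-2\eta\}$. So $\mathbf EH\ge\beta+4\gamma_0-o(1)$.

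We will find $W$ such that $h(a,b)=\Pr[x\text{ open}\mid a,b]$ satisfies
$$\mathbf E|h-H|\le1/\Lambda .\tag{3}$$
This suffices. It gives $\Pr[r\text{ open}]\ge\beta+3\gamma_0$ for large $\Lambda$. Moreover, the density of $(a,b)$ on the event that $r$ is open is then within $2/\Lambda$, in $L^1$, of the symmetric function $H\mathbf 1_{E\cap E'}/\operatorname{area}(E)$. Since $(p\cdot r,z\cdot r)=\|r\|(a,b)$ and $\|r\|$ is independent of $x$, inequality (1) follows.

*The set $W$.* We have $m=O(\ln\ln\Lambda)$, and $Q,Q'\le s^2$ on $E$. So Lemma 1.6 applies to $L$, as a polynomial in $x$, with $B=(\ln\Lambda)^{O(1)}$. Let $R=(\ln\Lambda)^{O(1)}$ bound both $B$ and the norms of the points of $Z$. Put $N=\Lambda^5$ and $\delta=\pi/(2N)$, and let
$$W=\bigcup_{j=1}^N\,(u_j+\delta Z_j).$$
Here the $u_j$ have distribution $\sigma$, the $Z_j$ are copies of $Z$, and all are independent. For large $\Lambda$, the set $W$ lies in the required shell and has at most $\exp((\ln\Lambda)^{O(1)})$ segments.

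*The mean.* Say that a piece $u+\delta Z$ *blocks* a unit vector $x$ if $-u\cdot x\in\delta Z\cdot x$. The density of $u\cdot x$ is $\frac2\pi\sqrt{1-t^2}$. So a piece blocks $x$ with probability
$$P(x)=\frac{L(x)}N\bigl(1-O(R^2/N^2)\bigr).$$
Thus $\Pr_W[x\text{ open}]=(1-P(x))^N=H+O(R^3/N)$. The same estimate holds for $\mathbf E_W\,h(a,b)$.

*The variance.* Let $x,\hat x$ be unit vectors at angle $\alpha\in(0,\pi)$. The density of $(u\cdot x,u\cdot\hat x)$ is at most $1/(\pi\sin\alpha)$. So a piece blocks both with probability $P_2\le(2\delta R)^2/(\pi\sin\alpha)$. Both are open with probability
$$(1-P(x)-P(\hat x)+P_2)^N\le(1-P(x))^N(1-P(\hat x))^N+NP_2 .$$
The covariance of the two events is therefore at most
$$\min\{1,NP_2\}\le\sqrt{NP_2}=O\bigl(R/\sqrt{N\sin\alpha}\bigr).$$

Now draw $(a,b)$, and draw $x,\hat x$ independently given $(a,b)$. The expectation of the covariance is then $\mathbf E_{a,b}\operatorname{Var}_Wh(a,b)$. Projecting the parallelogram spanned by $x$ and $\hat x$ onto the last two coordinates shows that $\sin\alpha\ge\tau|\sin\theta|$. Here $\tau=1-Q$ is uniform on $[0,1]$, and $\theta$ is an independent uniform angle. Hence $\mathbf E(\sin\alpha)^{-1/2}=O(1)$.

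Combining the mean and the variance, for large $\Lambda$ we get
$$\mathbf E_W\,\mathbf E_{a,b}\,(h-H)^2=O(R/\sqrt N)+O(R^6/N^2)\le\Lambda^{-2}.$$
Some $W$ therefore satisfies (3). □

## 2. TWO ALGORITHMS

Figure 1 gives two query rules that use only sorted access. Rule A shows that the constant $c_\beta$ in Theorem 1.1 cannot be increased. Rule B shows that the rounds read by MEDRANK suffice for a constant ratio on every dataset. Below, $F$ is the cumulative distribution function of $|N(0,1)|$.

> **Preprocessing.** Build the $k$ lists of [2].
>
> **Query, rule A.** Input: $q$ and $\beta$.
>
> 1. Read the lists in rounds. Say that $y$ has *beaten* $x$ in a list if $y$ has been read there and $x$ was not read there earlier.
> 2. As soon as some $y$ has beaten each other point in more than $\beta k/2$ lists, return $y$.
>
> **Query, rule B.** Input: the entries read in some number of rounds.
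>
> 1. For $\theta\in\{0.2,0.4\}$, let $s_\theta(y)$ be the $\lceil\theta k\rceil$-th smallest absolute score of $y$ among those read, or $\infty$ if too few have been read.
> 2. Return a point that minimizes $est(y)=\min_\theta s_\theta(y)/F^{-1}(\theta)$.

Figure 1: Query rules without random access.

Pairwise votes along random directions go back to Kleinberg [6]. We need the following exact form of the estimate used there and in Lemma 3 of [1].

**Lemma 2.1.** *If $\rho\ge1$, $\|y\|\ge\rho\|x\|$ and $y\ne\pm x$, then $\Pr_r[\,|y\cdot r|\le|x\cdot r|\,]\le\frac2\pi\arctan\frac1\rho$.*

*Proof.* Up to a null set, the event says that $(y-x)\cdot r$ and $(y+x)\cdot r$ have opposite signs. Its probability is $\phi/\pi$, where $\phi$ is the angle between $y-x$ and $y+x$. We have
$$\cos\phi=\frac{\|y\|^2-\|x\|^2}{\|y-x\|\,\|y+x\|}\ge\frac{\|y\|^2-\|x\|^2}{\|y\|^2+\|x\|^2}\ge\frac{\rho^2-1}{\rho^2+1}=\cos\Bigl(2\arctan\frac1\rho\Bigr).\qquad\square$$

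**Theorem 2.2.** *Fix $0<\beta<1$ and $c>c_\beta$, and let $k\ge C\ln n$ for a suitable $C=C(\beta,c)$. For every $D$, with probability at least $1-1/n$, rule A returns a $c$-approximate nearest neighbor and, if $D$ is $c$-separated, stops by round $depth_\beta$.*

*Proof.* We have $\frac2\pi\arctan\frac1c<\frac\beta2<\frac12$. By Lemma 2.1, Hoeffding's inequality and a union bound, the following both hold with probability at least $1-1/n$:

- every $y$ with $\|y\|>c\|p\|$ precedes $p$ in fewer than $\beta k/2$ lists;
- $p$ precedes each other point in more than $\beta k/2$ lists. (If that point is $-p$, the tie always favors $p$.)

By the second statement the rule stops. By the first, its answer has norm at most $c\|p\|$.

At round $depth_\beta$, the point $p$ has been read in more than $\beta k$ lists. If $D$ is $c$-separated, the first statement applies to every other point. So $p$ has by then beaten each of them in more than $\beta k/2$ lists. □

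The analysis of rule B uses the worst-case bounds on a quantile of incomplete data (see [7]).

**Theorem 2.3.** *Let $k\ge C\ln n$ for a suitable absolute constant $C$. For every $D$, the following holds with probability at least $1-1/n$. At the round in which MEDRANK stops, rule B returns a $7.74$-approximate nearest neighbor. At round $depth_{1/2}$ or later, it returns a $3.14$-approximate nearest neighbor.*

*Proof.* Fix a small constant $\xi>0$. By Hoeffding's inequality, Lemma 2.1 and a union bound, the following hold with probability at least $1-1/n$:

- for every $y\in D$, every $u\in\{0.2,0.4,0.9,0.95\}$ and every integer $j$ with $|j-uk|\le1$, the $j$-th smallest of all $k$ absolute scores of $y$ is $(1\pm\xi)F^{-1}(u)\|y\|$;
- every $y$ with $\|y\|>2.45\|p\|$ precedes $p$ in fewer than $k/4$ lists (note that $2.45>1+\sqrt2$).

Omitting scores can only increase the $j$-th smallest one. So $est(y)\ge(1-\xi)\|y\|$ for all $y$, at every round.

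Conversely, if at most $\ell$ scores are omitted, the $j$-th smallest remaining score is at most the $(j+\ell)$-th smallest of all. We have
$$\frac{F^{-1}(0.9)}{F^{-1}(0.4)}=\frac{1.64485\ldots}{0.52440\ldots}<3.137,\qquad\frac{F^{-1}(0.95)}{F^{-1}(0.2)}=\frac{1.95996\ldots}{0.25334\ldots}<7.737 .$$
For small $\xi$, it follows that $est(y)\le3.137\|y\|$ once $y$ has been read in more than $k/2$ lists. Likewise, $est(y)\le7.737\|y\|$ once $y$ has been read in more than $k/4$ lists. The first bound, with $y=p$, gives the ratio $3.137/(1-\xi)<3.14$.

When MEDRANK stops, some $x$ has been read in more than $k/2$ lists. If $\|x\|\le2.45\|p\|$, then $est(x)\le7.69\|p\|$. Otherwise $p$ precedes $x$ in more than $k/4$ of those lists, so $est(p)\le7.737\|p\|$. In both cases the ratio is at most $7.737/(1-\xi)<7.74$. □

The same argument shows how deep the median of [2] must read when random access is unavailable. Fix a small $\epsilon>0$, take $k=C\epsilon^{-2}\ln n$, read $depth_{1-\epsilon}$ rounds, and count unread absolute scores as infinite. With high probability, the median for each $y$ is at least $(1-\epsilon)F^{-1}(1/2)\|y\|$, and the median for $p$ is at most $F^{-1}(1/2+2\epsilon)\|p\|$. The ratio is thus $1+O(\epsilon)$. Since $c_{1-\epsilon}>1+\epsilon$, Theorem 1.1 shows that in high dimension the best ratio at this depth, over all datasets, is $1+\Theta(\epsilon)$.

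Lastly, the lower bound depends on the lists holding one number per entry, as they do in [1, 2]. Suppose that the entry of $y$ in list $i$ also holds $y\cdot r_i'$, for an independent Gaussian vector $r_i'$. Let $0<\epsilon\le1$ and $k=C\epsilon^{-3}\ln n$. When MEDRANK stops, call a point a candidate if it has been read in at least $\epsilon k/10$ lists.

By Lemma 2.1, a point of norm above $(1+\epsilon)\|p\|$ precedes $p$ with probability at most $1/2-\epsilon/5$. So with high probability, either MEDRANK's winner is a candidate of norm at most $(1+\epsilon)\|p\|$, or $p$ is a candidate. The extra numbers are independent of which entries were read. Hence the median estimator of [2], applied to them, gives the norm of every candidate within a factor $1\pm\epsilon/3$ with high probability. A second number per entry therefore yields ratio $1+O(\epsilon)$ in the rounds that MEDRANK reads.
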